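\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,booktabs,cite}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathscr{F}}
\begin{document}

\title{An Elementary Proof of the Regret Bound for Adaptive Sentencing Prediction Based on Saturated Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sentencing data are dependent and need not be exciting, which makes guarantees for their online prediction valuable. Dai, Zheng, Wang and Guo proved that, for a saturated regression model, an adaptive stochastic gradient (ASG) predictor has accumulated regret $o(n^{1/2}\log^{\alpha/2}n)$ almost surely, with no excitation condition. We give a short, self-contained proof of this theorem for the same algorithm. Specifically, saturation bounds the sum of the squared increments of the estimate by a constant, and monotonicity shows that each increment points toward the true parameter in conditional mean, by at least the weighted regret. One telescoping sum and one expectation then give the result. Unlike the original proof and a later proof for a related algorithm, the argument needs no martingale limit theorem, no lower bound on the slope of the predictor and no smallness of the gain. It also covers growing regressors and yields a finite-time bound.
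\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{entencing} prediction has become an active application of adaptive estimation. A sentence must lie in a statutory range, so the observations are saturated. Moreover, judicial cases cannot be assumed independent or persistently exciting. For such data, Dai, Zheng, Wang and Guo \cite{dai} designed a two-stage learning method whose first stage is an adaptive stochastic gradient (ASG) algorithm. Their main theorem bounds the accumulated regret of this stage by $o(n^{1/2}\log^{\alpha/2}n)$ almost surely, where $\alpha>1$ is a design parameter. Our purpose is to prove that theorem by elementary means. Two lines of earlier work bear on it.

First, prediction without excitation has been studied by martingale methods in adaptive control, where \cite{grc} is a classical analysis of the gradient algorithm for linear systems. For sentencing, \cite{wzg} introduced a saturated mechanism model, and \cite{jzg} analyzed a momentum algorithm for a refinement of it. The proof in \cite{dai} combines two almost sure estimates of martingale sums with a separate proof that the parameter estimates stay bounded. Subsequently, Liu, Zheng, Liu and Guo \cite{liu} obtained the same rate for a related algorithm and a broad class of nonlinear models. Theirs is the simplest earlier proof of a result of this kind that we know. It rests on the Robbins--Siegmund theorem \cite{rs}, a restriction on the gain and, for the saturated model, a positive lower bound on the slope of the predictor.

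Second, learning theory offers more elementary devices, which we borrow. Comparing the progress toward a target with the squared lengths of the updates goes back to the analysis of the perceptron \cite{nov}. It was extended to monotone Lipschitz link functions in \cite{ks}, \cite{kkks}, and to adaptively chosen regressors in \cite[App.~B.2]{fr}. For adaptive step sizes, \cite[proof of Thm.~1]{lo} shows that a nonnegative series is finite almost surely by bounding its mean. Finally, \cite{dai} itself bounds the residual by the saturation levels when proving that the estimates are bounded (Remark~5 there). That computation contains a negative term, which is discarded. Our observation is that this term dominates the weighted regret, so that keeping it makes the rest of the analysis unnecessary.

The contributions are the following:
\begin{itemize}
\item We will prove Theorem~1 of \cite{dai} with the algorithm and the conclusion unchanged. The only probabilistic tools are the basic rules of conditional expectation and monotone convergence.
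\item We will show that the moment conditions, the lower slope bound and the restriction on the gain in \cite{dai} can be dropped.
\item We will read off from the same proof the result of \cite{dai} for growing regressors, the same rate in expectation, and a bound valid at all finite times.
\end{itemize}

Sections II and III will recall the model and the algorithm. Section IV will state the results, which are proved in the Appendix. Section V will compare the proof with the earlier ones, and Section VI will conclude.

\section{A Saturated Sentencing Model}
After its products of sentencing factors are expanded, the mechanism model of \cite{dai} takes the form
\begin{equation}\label{model}
z_{k+1}=S_k(\phi_k^T\theta+w_{k+1}),\quad k\ge0,
\end{equation}
with the saturation
\begin{equation}
S_k(x)=\min\{N_k,\max\{L_k,x\}\}.
\end{equation}
Here $z_{k+1}$ is the sentence, $\phi_k\in\mathbb{R}^p$ collects the features of the case, $\theta\in\mathbb{R}^p$ is a fixed unknown vector, $w_{k+1}$ is the noise, and $[L_k,N_k]$ is the statutory range. The particular structure of $\phi_k$ and $\theta$ plays no role below.

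\section{The Gradient-Based Algorithm}
In this section, we recall the hypotheses and the recursion of \cite{dai}.

\subsection{Notations and Assumptions}
\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $1$-norm and $\{\F_k\}$ for the filtration. Relations between random variables hold almost surely. Let
\begin{equation}
G_k(x)=E[S_k(x+w_{k+1})\mid\F_k],
\end{equation}
computed for all $x$ from the conditional distribution of $w_{k+1}$ given $\F_k$.

\begin{assumption}\label{a1}
The sequence $\{\phi_k,\F_k\}$ is adapted and bounded, and a number $L>0$ with $\|\theta\|_1\le L$ is known.
\end{assumption}

\begin{assumption}\label{a2}
The thresholds $L_k<N_k$ are adapted to $\{\F_k\}$ and uniformly bounded.
\end{assumption}

\begin{assumption}\label{a3}
The sequence $\{w_k,\F_k\}$ is a martingale difference with $\sup_kE[|w_{k+1}|^4\mid\F_k]<\infty$. Each $G_k$ is differentiable, and on every bounded interval $G_k'$ is bounded above and away from zero, uniformly in $k$.
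\end{assumption}

We fix a constant $D$ with $N_k-L_k\le D$ for all $k$, and let $M_k>0$ be an $\F_k$-measurable bound on the absolute values of the entries of $\phi_k$. Remark~\ref{path} below covers the weaker reading of Assumptions~\ref{a1}--\ref{a2} in which the bounds depend on the sample path.

\subsection{The ASG Algorithm}
Choose $\theta_0\in\mathbb{R}^p$, $\alpha>1$ and $\mu\in(0,1]$. The algorithm \cite[(18)--(19)]{dai} and its predictor are
\begin{align}
\hat z_{k+1}&=G_k(\phi_k^T\theta_k),\label{pred}\\
\theta_{k+1}&=\theta_k+\frac{\mu\bar g_k\phi_k}{d_k}\,(z_{k+1}-\hat z_{k+1}),\label{alg}\\
d_k&=r_k^{1/2}\log^{\alpha/2}r_k,\\
r_k&=r_0+\sum_{i=1}^k\bar g_i^2\|\phi_i\|^2,\label{rk}\\
\bar g_k&=\sup_{|x|\le M_k\max\{L,\|\theta_k\|_1\}}G_k'(x).\label{gk}
\end{align}
In \cite{dai}, $r_0=M^4p^2$ for a constant $M$. We need only $r_0>1$, which makes $d_0$ positive. The quantities $\theta_k$, $\bar g_k$ and $d_k$ are $\F_k$-measurable.

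\begin{remark}\label{shape}
The function $G_k$ is an average of translates of $S_k$. Hence it is nondecreasing and $1$-Lipschitz, and takes its values in $[L_k,N_k]$. In particular, $0\le\bar g_k\le1$.
\end{remark}

\section{Regret Theory of the ASG Algorithm}
In this section, we state the regret bound and the further results that its proof provides.

By (\ref{model}), the optimal mean square predictor is $E[z_{k+1}\mid\F_k]=G_k(\phi_k^T\theta)$. The regret of (\ref{pred}) is
\begin{equation}
R_k=\psi_k^2,\quad \psi_k=G_k(\phi_k^T\theta)-G_k(\phi_k^T\theta_k).
\end{equation}
The following is Theorem~1 of \cite{dai}.

\begin{theorem}\label{main}
Let Assumptions~\ref{a1}--\ref{a3} hold. Then the algorithm (\ref{pred})--(\ref{gk}) satisfies
\begin{equation}\label{rate}
\sum_{k=0}^{n-1}R_k=o\big(n^{1/2}\log^{\alpha/2}n\big),\quad a.s.
\end{equation}
\end{theorem}

\begin{remark}\label{weak}
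The proof works for every $\mu>0$. From Assumption~\ref{a3} it uses only that $\{w_k\}$ is adapted and that the derivative in (\ref{gk}) exists. If one takes $\bar g_k\equiv1$, as in the experiments of \cite{dai}, the Lipschitz property in Remark~\ref{shape} replaces the derivative. Then (\ref{rate}) holds for every adapted noise, and $L$ need not be known.
\end{remark}

\begin{remark}\label{path}
The bound (\ref{rate}) remains true if $\sup_k\|\phi_k\|$ and $\sup_k(N_k-L_k)$ are only finite almost surely, and $\theta_0$ is any $\F_0$-measurable vector.
\end{remark}

The next statement is Corollary~1 of \cite{dai}.

\begin{corollary}\label{grow}
Replace the boundedness of $\{\phi_k\}$ in Theorem~\ref{main} by the entrywise bound $M_k=Mk^{\epsilon}$, where $0<\epsilon<\frac12$. For $k\ge1$, replace (\ref{rk}) by $r_k=M^4p^2k^{4\epsilon}+\sum_{i=1}^k\bar g_i^2\|\phi_i\|^2$. Then
\begin{equation}
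\sum_{k=0}^{n-1}R_k=o\big(n^{1/2+\epsilon}\log^{\alpha/2}n\big),\quad a.s.
\end{equation}
\end{corollary}

Since the proof bounds an expectation, it also gives the following.

\begin{corollary}\label{finite}
In the setting of Theorem~\ref{main}, $E\sum_{k=0}^{n-1}R_k=o(n^{1/2}\log^{\alpha/2}n)$. Moreover, let
\begin{equation}
K=\frac{E\|\theta-\theta_1\|^2}{2\mu}+\frac{\mu D^2}{2(\alpha-1)\log^{\alpha-1}r_0}.
\end{equation}
For each $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{anytime}
\sum_{k=1}^{n}R_k\le\frac{Kd_n}{\delta}\quad\text{for all }n\ge1.
\end{equation}
\end{corollary}

\section{Comparison with Existing Proofs}
In this section, we identify the steps of \cite{dai} and \cite{liu} that are no longer needed. They are listed in Table~\ref{tab}.

\begin{table}[ht]
\caption{Ingredients of the proofs for the saturated model}\label{tab}
\centering
\begin{tabular}{lccc}
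\toprule
Ingredient & \cite{dai} & \cite{liu} & Here\\
\midrule
Residual split into mean and noise & yes & yes & no\\
Absorption using a small gain & yes & yes & no\\
Positive lower bound on $G_k'$ & yes & yes & no\\
Almost-supermartingale convergence & yes & yes & no\\
Pathwise estimate of martingale sums & twice & no & no\\
Fourth-moment computation & yes & no & no\\
Summability of the squared gains & yes & yes & yes\\
\bottomrule
\end{tabular}
\end{table}

\begin{itemize}
\item Both earlier proofs split the residual $z_{k+1}-\hat z_{k+1}$ into $\psi_k$ and a noise before squaring the update. This gives six terms, one of which must be absorbed by keeping the gain small. We bound the whole residual by $D$, and nothing has to be absorbed.
\item In \cite{dai}, a martingale sum is absorbed into a term proportional to an intermediate slope of $G_k$. This calls for a lower bound on that slope, and hence for bounded estimates. In \cite[Example~2]{liu}, the lower bound enters as a weak convexity constant. We use only the upper bound $\bar g_k$, which the gain already contains.
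\item Both proofs invoke a convergence theorem for almost supermartingales. Here the squared increments have a deterministic total bound, so one expectation suffices. Both also finish with Kronecker's lemma. We need only its easy case of nonnegative terms, which is the single inequality (\ref{tail}).
\end{itemize}

The earlier methods have uses beyond Theorem~\ref{main}. They show that $\|\theta-\theta_k\|$ converges, and that of \cite{liu} admits unbounded observations. We do not reprove these facts.

\section{Conclusion}
This paper derived the regret bound of \cite{dai} from two properties of the ASG increments: their squares have a bounded sum, and their conditional means point toward the true parameter. Both come from the shape of the saturation, which is why the moment and lower slope conditions can be dropped. It would be interesting to know whether an equally short argument applies to algorithms with momentum, such as the one used in the second stage of \cite{dai}.

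\section{Appendix}
Write $\tilde\theta_k=\theta-\theta_k$ and $\Delta_k=\theta_{k+1}-\theta_k$.

\textbf{Proof of Theorem \ref{main}.}
Both $z_{k+1}$ and $\hat z_{k+1}$ lie in $[L_k,N_k]$, so they differ by at most $D$. Since $\bar g_k^2\|\phi_k\|^2\le r_k-r_{k-1}$ for $k\ge1$,
\begin{align}
\sum_{k\ge1}\|\Delta_k\|^2&\le\mu^2D^2\sum_{k\ge1}\frac{r_k-r_{k-1}}{r_k\log^\alpha r_k}\notag\\
&\le\mu^2D^2\int_{r_0}^\infty\frac{dx}{x\log^\alpha x}=:B<\infty.\label{steps}
\end{align}
As $\theta_1$ is bounded, each $\tilde\theta_k$ and each $\Delta_k$ is a bounded random vector, so the expectations below exist.

The points $\phi_k^T\theta$ and $\phi_k^T\theta_k$ lie in the interval in (\ref{gk}), on which $0\le G_k'\le\bar g_k$. Hence $\psi_k$ lies between $0$ and $\bar g_k\phi_k^T\tilde\theta_k$. Since $E[z_{k+1}-\hat z_{k+1}\mid\F_k]=\psi_k$, we get
\begin{equation}\label{drift}
E[\tilde\theta_k^T\Delta_k\mid\F_k]=\frac{\mu}{d_k}\,(\bar g_k\phi_k^T\tilde\theta_k)\,\psi_k\ge\frac{\mu R_k}{d_k}.
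\end{equation}

Summing the identity $2\tilde\theta_k^T\Delta_k=\|\tilde\theta_k\|^2-\|\tilde\theta_{k+1}\|^2+\|\Delta_k\|^2$ and using (\ref{steps}) gives
\begin{equation}\label{tele}
2\sum_{k=1}^n\tilde\theta_k^T\Delta_k\le\|\tilde\theta_1\|^2+B.
\end{equation}
Take expectations, apply (\ref{drift}) and let $n\to\infty$. By monotone convergence,
\begin{equation}\label{key}
2\mu\,E\sum_{k\ge1}\frac{R_k}{d_k}\le E\|\tilde\theta_1\|^2+B<\infty.
\end{equation}
Thus $\sum_{k\ge1}R_k/d_k<\infty$ almost surely.

Finally, put $b_n=n^{1/2}\log^{\alpha/2}n$. Since $\bar g_k\le1$ and $\{\phi_k\}$ is bounded, $r_n=O(n)$, so $d_n\le Cb_n$ for some $C$ and all $n\ge2$. As $d_k$ is nondecreasing, for $n>m\ge1$,
\begin{equation}\label{tail}
\frac1{b_n}\sum_{k=0}^{n-1}R_k\le\frac1{b_n}\sum_{k=0}^{m-1}R_k+C\sum_{k\ge m}\frac{R_k}{d_k}.
\end{equation}
Letting $n\to\infty$ and then $m\to\infty$ proves (\ref{rate}). \hfill$\blacksquare$

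\textbf{Proof of Remark \ref{path}.}
Fix an integer $D\ge1$, and define $B$ by the integral in (\ref{steps}). For $k\ge1$, let $I_k$ be the indicator of the $\F_k$-measurable event
\[
\Big\{\|\tilde\theta_1\|\le D,\ \max_{1\le i\le k}(N_i-L_i)\le D\Big\}.
\]
On each path, the indices with $I_k=1$ form an initial segment, and (\ref{steps}) and (\ref{tele}) hold for sums restricted to this segment. Thus each $I_k\tilde\theta_k^T\Delta_k$ is bounded, and
\[
2\sum_{k=1}^nI_k\tilde\theta_k^T\Delta_k\le D^2+B.
\]
Inequality (\ref{drift}) holds with $I_k$ inserted on both sides, so $\sum_kI_kR_k/d_k$ has finite mean and is finite almost surely. For almost every path, some integer $D$ makes every $I_k$ equal to $1$. Hence $\sum_kR_k/d_k<\infty$ almost surely, and (\ref{tail}) applies with a path-dependent $C$. \hfill$\blacksquare$

\textbf{Proof of Corollary \ref{grow}.}
Here $\phi_0=0$, so $\theta_1=\theta_0$. With $r_0=M^4p^2$, we still have $\bar g_k^2\|\phi_k\|^2\le r_k-r_{k-1}$ for $k\ge1$, so (\ref{steps})--(\ref{key}) are unchanged. Since $\epsilon<\frac12$,
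\[
r_n\le M^4p^2n^{4\epsilon}+pM^2n^{1+2\epsilon}=O(n^{1+2\epsilon}).
\]
Therefore (\ref{tail}) holds with $b_n=n^{1/2+\epsilon}\log^{\alpha/2}n$. \hfill$\blacksquare$

\textbf{Proof of Corollary \ref{finite}.}
Evaluating $B$ shows that (\ref{key}) reads $\sum_{k\ge1}E[R_k/d_k]\le K$. For the first claim, take expectations in (\ref{tail}), where $C$ is deterministic and $R_k\le D^2$. Then let $n\to\infty$, followed by $m\to\infty$. For (\ref{anytime}), note that $\sum_{k=1}^nR_k\le d_n\sum_{k\ge1}R_k/d_k$ for every $n$, and apply Markov's inequality to the series. \hfill$\blacksquare$

\end{document}
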